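# Near-Optimal Waiting Policies for Distributed Convex Learning with Worst-Case Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A master minimizes the average of $n$ smooth convex losses held by $n$ workers. In each iteration it waits for the fastest $k\ge n/2$ workers, which takes time $\mu_k$. We ask how $k$ should vary when nothing is assumed about which workers are slow. We assume that the average of any half of the losses is strongly convex, with condition number $\kappa$. We study the transient phase, that is, the rate of linear convergence to an error floor that vanishes when the losses share a minimizer.

For $n\gtrsim\kappa^{1/3}\log^2\kappa$, we determine the minimax wall-clock time over all waiting policies and update rules, for every nondecreasing sequence $\mu_k$, up to a factor polylogarithmic in $\kappa$. A periodic policy attains it. In the same regime, and for relative error $\varepsilon\le1/\kappa$, policies that never decrease $k$ gain at most a logarithmic factor over the best fixed $k$. The periodic policy can gain a factor $\kappa^{1/6}$, up to logarithms. For fixed $k$ with $n-k\gtrsim\log^2\kappa$, the optimal number of iterations is $\Theta\big((\sqrt\kappa+\kappa(1-k/n)^{3/2})\log(1/\varepsilon)\big)$. These lower bounds hold for large $\kappa$, for all randomized algorithms, on high-dimensional least squares.

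## I. Introduction

We consider a master that learns a model with the help of $n$ workers. The data of worker $i$ define a loss $f_i:\mathbb R^d\to\mathbb R$, and the goal is to find

$$w^\star=\arg\min_w F(w),\qquad F=\frac1n\sum_{i=1}^n f_i .$$

In each iteration the master broadcasts a point, collects the gradients of the fastest $k$ workers, and cancels the remaining computations. A smaller $k$ shortens the iteration but tells the master less about $F$.

Kas Hanna, Bitar, Parag, Dasari and El Rouayheb [1] asked how $k$ should vary so as to minimize the error as a function of wall-clock time. For SGD with a fixed step size and iid response times, they bounded the error by a floor plus a transient term that decays on the time scale $\kappa\mu_k$. Optimizing this bound led them to policies that gradually increase $k$.

Two questions remain. First, optimizing a bound for one update rule does not tell us the best achievable runtime, or whether increasing $k$ is the right kind of adaptivity. Second, iid response times make the responders a uniform sample of the workers. In practice a worker may stay slow for a long time, and its speed may depend on its data or on the model. We address both questions for the transient phase, allowing the responders to be chosen in the worst possible way.

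### A. Related work

*1) Distributed learning with stragglers.* Fastest-$k$ SGD with fixed $k$ is studied in [2], [3]. Gradient coding [4] and encoded optimization [5] handle arbitrary stragglers by storing redundant data. Liu, Gupta and Vaidya [6] rely instead on redundancy already present in the losses, an assumption close in spirit to ours. Gu et al. [7] replace missing gradients by stale ones.

The closest model to ours is that of Su et al. [8]. They determine the minimax error floor under adversarial dropouts and reach it with non-accelerated methods. Gaucher, Dieuleveut and Hendrikx [9] obtain acceleration under Byzantine faults, assuming strong convexity only of the honest average. In this harder setting, their worst-case guarantee tolerates a faulty fraction of order $\kappa^{-3/2}$. Optimal time complexities for stochastic gradients with bounded variance are given in [10], and are compared with synchronous methods in [11]. These works do not determine the optimal linear rate under worst-case stragglers, or the waiting policy that attains it.

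*2) Single-node optimization.* Without stragglers the optimal number of iterations is $\Theta(\sqrt\kappa\log(1/\varepsilon))$ [12]. Our algorithm obtains acceleration by combining optimistic online learning [13] with gradient queries at averaged iterates, as in [14], [15]. The use of optimism to absorb delays appears in [16]. Proximal steps anchored at slowly updated points appear in [17] and, at several time scales, in [18]. Our lower bounds start from Nesterov's chain quadratic [12] and use random rotations, as in [19], [20].

### B. Our contributions

Assume that every half of the workers has a strongly convex average loss, and that the master always waits for at least half of the workers. We prove the following about the transient phase, for large $\kappa$.

1. For $n\gtrsim\kappa^{1/3}\log^2\kappa$, we find the minimax wall-clock time over all policies, up to polylogarithmic factors (Theorem 2). The policy that attains it waits for all but about $n/4^\ell$ workers once every $2^\ell$ iterations, for each $\ell$ up to a cutoff.
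2. In the same regime and for $\varepsilon\le1/\kappa$, nondecreasing policies improve on the best fixed $k$ by a factor $O(\log\kappa)$ at most, whatever test they use to switch (Theorem 3). They can therefore be polynomially suboptimal.
3. For fixed $k$ with $n-k\gtrsim\log^2\kappa$, we find the optimal time up to a constant factor (Theorem 1). Full acceleration is possible exactly when the straggler fraction is $O(\kappa^{-1/3})$. With more workers, the same exponent appears at constant accuracy even if every local loss is strongly convex (Theorem 4).

## II. Preliminaries

**Losses.** Each $f_i$ is convex with $L$-Lipschitz gradient. We assume that

$$\frac1{|S|}\sum_{i\in S}f_i\ \text{ is $c$-strongly convex whenever }|S|\ge n/2. \tag{1}$$

This holds, for example, if each $f_i$ contains the regularizer $\frac c2\|w\|^2$. Some such condition is needed, since otherwise permanent stragglers could hold all the information about a direction. Let $\kappa=L/c$ and $\sigma^2=\frac1n\sum_i\|\nabla f_i(w^\star)\|^2$.

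**Stragglers.** In each iteration the master chooses a point $x$ and an integer $k\in[n/2,n]$. It receives the pairs $(i,\nabla f_i(x))$ from $k$ workers. These workers may be chosen with knowledge of the losses, the past and $x$. The iteration takes time $\mu_k>0$, where $\mu_k$ is nondecreasing in $k$.

The restriction $k\ge n/2$ costs only a constant factor when the fastest half of the workers have comparable response times. If the duration of an iteration is random with mean at most $\mu_k$, our upper bounds hold for the expected time.

**Runtime.** An algorithm starts from a point $w_0$ and knows $n,L,c$ and $(\mu_k)$. It may use randomness and unlimited memory. It *reaches accuracy $\varepsilon$ in time $T$* if, with probability at least $2/3$, it stops by time $T$ with an output satisfying

$$\|\hat w-w^\star\|^2\le\varepsilon\|w_0-w^\star\|^2 .$$

This must hold in every dimension, for every problem with $\sigma=0$, and for every choice of responders. Setting $\sigma=0$ isolates the transient phase; Lemma 1 below also covers $\sigma>0$.

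The infimum of such $T$ is denoted by $T(\varepsilon)$ over all algorithms, by $T_\uparrow(\varepsilon)$ over those that never decrease $k$, and by $T_k(\varepsilon)$ over those that always use a given $k$.

We use the following standard inequality.

**Proposition 1** ([12, Theorem 2.1.5]). *If $f$ is convex with $L$-Lipschitz gradient, then for all $x,y$,*
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac1{2L}\|\nabla f(y)-\nabla f(x)\|^2 .$$

Table I lists further notation. The letter $C$ denotes a sufficiently large universal constant. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

| Symbol | Definition | Meaning |
|---|---|---|
| $\delta$ | $1-k/n$ | straggler fraction for fixed $k$ |
| $\delta_\ell$ | $4^{-\ell}/2$ | straggler fraction at level $\ell$ |
| $k_\ell$ | $\lceil(1-\delta_\ell)n\rceil$ | number of workers awaited at level $\ell$ |
| $H$ | $\lfloor\frac16\log_2\kappa\rfloor$ | deepest level; $\sqrt\kappa/8<8^H\le\sqrt\kappa$ |

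*Table I: Notation.*

## III. Theoretical Analysis

This section states our results, which are proved in Section V. We begin with the guarantee of the algorithm described in Section IV.

Fix integers $h\ge0$ and $P\ge1$, and fractions $\rho_0,\dots,\rho_h\in(0,1/2]$. An *epoch* has $W=P2^h$ iterations. The *level* of iteration $t$ is the largest $\ell\le h$ such that $2^\ell$ divides $t$. At level $\ell$ the master waits for at least $(1-\rho_\ell)n$ workers. Put

$$\rho_{-1}=1,\qquad\Lambda=\sum_{\ell=0}^h4^\ell\rho_{\ell-1},\qquad\beta=P\rho_h .$$

**Lemma 1** (Error under arbitrary stragglers). *Suppose that $\beta\le1/2$ and $W\le\sqrt\kappa$. For every choice of responders, the model $w_j$ obtained after $j$ epochs of Algorithm 1 satisfies*

$$\|w_j-w^\star\|^2\le\Big(1+\frac{W^2}{256\Lambda\kappa}\Big)^{-j}\|w_0-w^\star\|^2+\Big(1024\beta+\frac4\kappa\Big)\frac{\sigma^2}{c^2}.$$

All our upper bounds follow from Lemma 1. They therefore hold for $\sigma>0$ as well, with an additive floor $O(\sigma^2/c^2)$. Decreasing $P$ lowers this floor at the price of a slower rate.

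In the theorems below we assume $\kappa\ge C$ and $0<\varepsilon\le1/32$.

**Theorem 1** (Fixed $k$). *If $n-k\ge C\log^2\kappa$, then*
$$T_k(\varepsilon)\asymp\mu_k\big(\sqrt\kappa+\kappa\,\delta^{3/2}\big)\log(1/\varepsilon).$$
*The upper bound holds for every $k\ge n/2$.*

Thus a constant fraction of stragglers rules out acceleration, whereas a fraction $\kappa^{-1/3}$ costs only a constant factor.

To treat varying $k$, define

$$\mathcal T_{\rm fix}=\min_{0\le h\le H}\ \frac{\kappa}{8^h}\,\mu_{k_h},\qquad\qquad \mathcal T_{\rm ad}=\min_{0\le h\le H}\ \frac{\kappa}{8^h}\,\max_{0\le\ell\le h}\frac{\mu_{k_\ell}}{2^\ell}. \tag{2}$$

**Theorem 2** (Minimax time over all policies). *If $n\ge C\kappa^{1/3}\log^2\kappa$, then*
$$\frac{\mathcal T_{\rm ad}}{\log^4\kappa}\,\log\frac1\varepsilon\ \lesssim\ T(\varepsilon)\ \lesssim\ \mathcal T_{\rm ad}\,\log^2\kappa\,\log\frac1\varepsilon .$$
*The upper bound holds for every $n$. It is attained by waiting for $k_\ell$ workers in each iteration of level $\ell$, with $h$ chosen to minimize the expression for $\mathcal T_{\rm ad}$.*

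This policy has period $2^h$. It depends on the response times only through the integer $h$.

**Theorem 3** (Nondecreasing policies). *If $n\ge C\kappa^{1/3}\log^2\kappa$ and $\varepsilon\le1/\kappa$, then*
$$\frac{\mathcal T_{\rm fix}}{\log\kappa}\,\log\frac1\varepsilon\ \lesssim\ T_\uparrow(\varepsilon)\ \le\ \min_kT_k(\varepsilon)\ \lesssim\ \mathcal T_{\rm fix}\log\frac1\varepsilon .$$

**Example 1** (Pareto response times). Let $\mu_k=(n/(n-k+1))^{1/\alpha}$, the quantiles of a Pareto law with tail index $\alpha$. Take $n$ as in Theorem 2. Up to constants depending on $\alpha$, we have $\mu_{k_\ell}=4^{\ell/\alpha}$, and (2) gives

$$\mathcal T_{\rm fix}=\kappa^{\min\{1,\ \frac12+\frac1{3\alpha}\}},\qquad\mathcal T_{\rm ad}=\kappa^{\min\{1,\ \max\{\frac12,\ \frac13+\frac1{3\alpha}\}\}} .$$

| Tail index $\alpha$ | $2/3$ | $1$ | $2$ | $4$ |
|---|---|---|---|---|
| Fixed or nondecreasing $k$ | $\kappa$ | $\kappa^{5/6}$ | $\kappa^{2/3}$ | $\kappa^{7/12}$ |
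| Periodic $k$ | $\kappa^{5/6}$ | $\kappa^{2/3}$ | $\kappa^{1/2}$ | $\kappa^{1/2}$ |

The straggler-free exponent $1/2$ is achievable if and only if $\alpha\ge2$. No nondecreasing policy achieves it for any finite $\alpha$. The gain $\kappa^{1/6}$ in the table is the largest possible, since $\mathcal T_{\rm fix}\le2^H\mathcal T_{\rm ad}$ always holds.

The lower bounds in Theorems 1–3 use least-squares problems in which a single worker's loss need not be $c$-strongly convex. The last result shows that the exponent $3/2$ does not depend on this feature.

**Theorem 4** (Strongly convex local losses). *Fix $k$ with $\delta\ge2\kappa^{-1/3}$ and $\delta^2n\ge C\log^2\kappa$. Even if every $f_i$ is $c$-strongly convex and all have the same minimizer, accuracy $1/32$ requires $\Omega\big(\kappa\delta^{3/2}/\log(1/\delta)\big)$ iterations.*

## IV. Periodic Fastest-$k$ Algorithm

The master predicts each worker's gradient by a stale one, and corrects the prediction once the worker responds. The correction for a long absence is applied to an anchor point that moves on a correspondingly slow time scale.

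Iterations of level $h$ are called *checkpoints*. All workers are *active* at the start of an epoch. A worker that fails to respond at a checkpoint becomes inactive, and its responses are ignored for the rest of the epoch.

This design explains the exponent in Theorem 1. With a straggler fraction $\delta$, we have $\Lambda=O(1)$ if checkpoints are $\delta^{-1/2}$ iterations apart. Each checkpoint removes at most a fraction $\delta$ of the workers. Momentum can therefore build up for about $\delta^{-3/2}$ iterations before half of the workers are lost.

**Gaps.** An *$\ell$-block* is a set of iterations $(j2^\ell,(j+1)2^\ell]$. Let $s$ be $0$ or an iteration in which the active worker $i$ responds. Let $t>s$ be the first iteration that is either a response of $i$ or a checkpoint. Then $(s,t]$ is a *gap* of $i$. It is *regular* if $i$ responds at $t$, and *final* otherwise. Its *level* is the least $\ell$ such that it lies in an $\ell$-block, and this level is at most $h$.

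For $u\in(s,t]$, define the predicted and settled gradients

$$p_{i,u}=\begin{cases}\nabla f_i(x_s),&u\le2s,\\0,&u>2s,\end{cases}\qquad\qquad q_{i,u}=\begin{cases}\nabla f_i(x_t),&\text{regular gap},\\0,&\text{final gap}.\end{cases}$$

Both are zero after a final gap. Let $p_u$ and $q_u$ be their averages over all $n$ workers.

**Parameters.** Set

$$\eta=\frac1{64\Lambda L},\quad a_t=\eta(2t-1),\quad A_t=\eta t^2,\quad\gamma=\frac{cA_W}2,\quad m_\ell=\frac{4^\ell\rho_{\ell-1}}{2\Lambda}+\frac12\mathbf 1_{\{\ell=h\}} .$$

Note that $\sum_\ell m_\ell=1$. The level-$\ell$ correction for iteration $u$ is

$$d^\ell_u=\frac{a_u}n\sum_i(q_{i,u}-p_{i,u}),$$

where the sum runs over the workers whose gap containing $u$ has level $\ell$. It is known at the end of the $\ell$-block containing $u$.

> **Algorithm 1: One epoch of periodic fastest-$k$ descent**
>
> **Input:** a model $w$. Set $x_0=y^0=\dots=y^h=w$.
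>
> **For** $t=1,\dots,W$:
>
> 1. Compute $z_t=\arg\min_z\ a_t\langle p_t,z\rangle+\sum_{\ell=0}^h\frac{m_\ell}{2^{\ell+1}}\|z-y^\ell\|^2$.
> 2. Broadcast $x_t=(A_{t-1}x_{t-1}+a_tz_t)/A_t$.
> 3. Wait for at least $(1-\rho_\ell)n$ workers, where $\ell$ is the level of $t$.
> 4. If $t$ is a checkpoint, deactivate the workers that did not respond.
> 5. For each $\ell\le h$ such that an $\ell$-block $I$ ends at $t$, set $y^\ell\leftarrow\sum_{u\in I}\big(2^{-\ell}z_u-d^\ell_u/m_\ell\big)$.
>
> **Output:** $w^+=\big(\sum_\ell m_\ell y^\ell+\gamma x_W\big)/(1+\gamma)$.

The workers behave as in fastest-$k$ SGD. The master stores one gradient per worker and $O(h+1)$ other vectors.

## V. Proofs

### A. Proof of Lemma 1

Consider one epoch with input $w$. Write $A=A_W$, $g_i^\star=\nabla f_i(w^\star)$ and

$$D_i(x)=f_i(x)-f_i(w^\star)-\langle g_i^\star,x-w^\star\rangle .$$

Let $\Phi_t$ be the value of $\frac12\sum_\ell m_\ell\|y^\ell-w^\star\|^2$ after iteration $t$. Let $y_u^\ell$ be the anchor used to compute $z_u$.

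Fix a checkpoint $\bar t$. All sums over gaps below are over the gaps contained in $(0,\bar t]$. We bound

$$\mathcal R=\sum_{u\le\bar t}a_u\langle q_u,z_u-w^\star\rangle$$

from above and from below.

*Step 1: upper bound on $\mathcal R$.* Put $\zeta_u^\ell=z_u-2^\ell d_u^\ell/m_\ell$. The optimality condition for $z_u$ gives

$$a_uq_u=a_up_u+\sum_\ell d_u^\ell=\sum_\ell\frac{m_\ell}{2^\ell}\,(y_u^\ell-\zeta_u^\ell).$$

We apply to each term the identity

$$2\langle y-\zeta,z-w^\star\rangle=\|y-w^\star\|^2-\|\zeta-w^\star\|^2-\|y-z\|^2+\|\zeta-z\|^2 .$$

The anchor $y^\ell$ is constant on an $\ell$-block, and is then replaced by the average of the $\zeta_u^\ell$ over that block. By Jensen's inequality, the first two terms therefore telescope across blocks. Keeping the third term only for $\ell=h$, where $m_h\ge1/2$, we get

$$\mathcal R\le\Phi_0-\Phi_{\bar t}-\Gamma_{\bar t}+\sum_\ell\sum_{u\le\bar t}\frac{2^\ell}{2m_\ell}\|d_u^\ell\|^2,\qquad\Gamma_{\bar t}=\frac1{4\cdot2^h}\sum_{u\le\bar t}\|z_u-y_u^h\|^2 .$$

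An $\ell$-block contains at most $\rho_{\ell-1}n$ gaps of level $\ell$. This is clear for $\ell=0$. For $\ell\ge1$, such a gap meets both halves of the block. Its worker therefore missed the last iteration of the first half, which has level $\ell-1$.

For a gap $G$ of worker $i$, let $E_G=\max_{u\in G}a_u\|q_{i,u}-p_{i,u}\|$. By Cauchy–Schwarz, $\|d_u^\ell\|^2\le\frac{\rho_{\ell-1}}n\sum_GE_G^2$, where the sum is over the level-$\ell$ gaps in the $\ell$-block of $u$. This block has $2^\ell$ iterations, and $4^\ell\rho_{\ell-1}/(2m_\ell)\le\Lambda$. Hence

$$\mathcal R\le\Phi_0-\Phi_{\bar t}-\Gamma_{\bar t}+\frac\Lambda n\sum_GE_G^2. \tag{3}$$

*Step 2: the prediction errors.* For a gap $G=(s,t]$ of worker $i$, define

$$V_G=\begin{cases}A_s\|\nabla D_i(x_t)-\nabla D_i(x_s)\|^2+(A_t-A_s)\|\nabla D_i(x_t)\|^2,&G\text{ regular},\\ A_s\|\nabla D_i(x_s)\|^2,&G\text{ final}.\end{cases}$$

Let $u\in G$. We always have $a_u^2\le4\eta A_t$. If $u\le2s$, then also $a_u^2\le16\eta A_s$. If $u>2s$, then $t>2s$, so $A_t\le\frac43(A_t-A_s)$. Using $\nabla f_i=\nabla D_i+g_i^\star$, we obtain

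$$a_u^2\|q_{i,u}-p_{i,u}\|^2\le\begin{cases}16\eta V_G,&G\text{ regular},\ u\le2s,\\ \frac{32}3\eta V_G+8\eta A_t\|g_i^\star\|^2,&G\text{ regular},\ u>2s,\\ 32\eta V_G+8\eta A_t\|g_i^\star\|^2,&G\text{ final}.\end{cases}$$

A worker has at most one final gap. The right endpoints of its gaps with $t>2s$ at least double from one to the next, so their values $A_t$ sum to at most $\frac43A$. Therefore

$$\frac\Lambda n\sum_GE_G^2\le\frac{32\Lambda\eta}n\sum_GV_G+19\Lambda\eta A\sigma^2\le\frac1{2Ln}\sum_GV_G+\frac{A\sigma^2}{2L}. \tag{4}$$

*Step 3: lower bound on $\mathcal R$.* Let $G=(s,t]$ be a regular gap of $i$. Apply Proposition 1 to $D_i$ at $x=x_t$, once with $y=x_s$ and weight $A_s$, and once with $y=w^\star$ and weight $A_t-A_s$. Since $A_tx_t-A_sx_s=\sum_{u\in G}a_uz_u$, this gives

$$\sum_{u\in G}a_u\langle\nabla D_i(x_t),z_u-w^\star\rangle\ge A_tD_i(x_t)-A_sD_i(x_s)+\frac{V_G}{2L}.$$

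Let $t_i\le\bar t$ be the end of the last regular gap of $i$, or $0$ if there is none. Summing over the regular gaps of $i$, the function values telescope to $A_{t_i}D_i(x_{t_i})$.

If $i$ has a final gap $G$, this term is at least $V_G/(2L)$ by Proposition 1. At most $P\rho_hn=\beta n\le n/2$ workers have a final gap. All the others have $t_i=\bar t$, and by (1) their terms sum to at least $\frac{nc}4A_{\bar t}\|x_{\bar t}-w^\star\|^2$.

It remains to account for the vectors $g_i^\star$. They sum to zero, so for $u\le\bar t$,

$$\Big\|\frac1n\sum_{i:\,t_i\ge u}g_i^\star\Big\|=\Big\|\frac1n\sum_{i:\,t_i<u}g_i^\star\Big\|\le\sqrt\beta\,\sigma .$$

With $B=\sqrt\beta\,\sigma\sum_{u\le W}a_u\|z_u-w^\star\|$, we conclude that

$$\mathcal R\ge\frac{cA_{\bar t}}4\|x_{\bar t}-w^\star\|^2+\frac1{2Ln}\sum_GV_G-B. \tag{5}$$

*Step 4: contraction.* By (3)–(5), at every checkpoint,

$$\frac{cA_{\bar t}}4\|x_{\bar t}-w^\star\|^2+\Phi_{\bar t}+\Gamma_{\bar t}\le U:=\frac12\|w-w^\star\|^2+\frac{A\sigma^2}{2L}+B. \tag{6}$$

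Also $\Phi_0\le U$. On each $h$-block we thus have $\|y_u^h-w^\star\|^2\le4U$, and the average of $\|z_u-y_u^h\|^2$ is at most $4U$. So the average of $\|z_u-w^\star\|$ over the epoch is at most $4\sqrt U$. Since $a_u\le2\eta W$,

$$B\le8A\sqrt\beta\,\sigma\sqrt U\le\frac\gamma4U+\frac{128A\beta\sigma^2}c .$$

At $\bar t=W$, Jensen's inequality and (6) give $(1+\gamma)\|w^+-w^\star\|^2\le2U$. Moreover $\gamma=W^2/(128\Lambda\kappa)\le1$, so $(1+\gamma)(1-\gamma/4)\ge1+\gamma/2$. Substituting $A=2\gamma/c$ yields

$$\Big(1+\frac\gamma2\Big)\|w^+-w^\star\|^2\le\|w-w^\star\|^2+\frac\gamma2\Big(1024\beta+\frac4\kappa\Big)\frac{\sigma^2}{c^2}.$$

Iterating this inequality proves the lemma. ∎

### B. Upper bounds in Theorems 1–3

Take $h\le H$, $P=4^h$ and $\rho_h=\delta_h$. Then $\beta=1/2$ and $W=8^h\le\sqrt\kappa$. By Lemma 1, accuracy $\varepsilon$ is reached after $O(\Lambda\kappa8^{-h}\log(1/\varepsilon))$ iterations.

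For fixed $k$, choose the largest $h\le H$ with $\delta\le\delta_h$, and set every $\rho_\ell=\delta_h$. Then $\Lambda\le2$ and $\kappa8^{-h}\lesssim\sqrt\kappa+\kappa\delta^{3/2}$, which gives the upper bound of Theorem 1. Setting every $\rho_\ell=\delta_h$ and $k=k_h$, and minimizing over $h$, gives that of Theorem 3.

For Theorem 2, set $\rho_\ell=\delta_\ell$, so that $\Lambda=1+2h$. At most a fraction $2^{-\ell}$ of the iterations have level $\ell$. The average duration of an iteration is therefore at most $(h+1)\max_{\ell\le h}2^{-\ell}\mu_{k_\ell}$. Minimizing over $h$ completes the proof. ∎

### C. A family of hard least-squares problems

The hard problems are built on a path with shortcuts. The shortcuts make the problem well conditioned. However, the owners of a shortcut straggle whenever it would reveal new coordinates to the master.

A *stage* of length $M$ has vertices $0,\dots,M$ and levels $j=0,\dots,J$. Level $j$ has three parameters:

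- a span $\lambda_j$, where $1=\lambda_0\mid\lambda_1\mid\dots\mid\lambda_J\mid M$;
- a weight $\omega_j>0$, where $\sum_j\omega_j=1$;
- an owner count $n_j\le n$, where $n_0=n$.

The edges of level $j$ join consecutive multiples of $\lambda_j$. Each is owned by a set of $n_j$ workers.

Fix an integer $s\le n$ and put $\xi=\ln(en/s)$. Given a set $S$ of $s$ workers, call a level-$j$ edge *dead* if fewer than $n_js/(2n)$ of its owners lie in $S$, and *live* otherwise. Edges of level $0$ are always live.

**Lemma 2.** *If $n_js\ge16n\ln M$ for all $j\ge1$, the owners can be chosen so that, for every $S$ of size $s$, at most $16\xi n/n_j$ edges of level $j$ are dead.*

*Proof.* Choose the owner sets at level $j$ independently and uniformly. The Chernoff bound holds for sampling without replacement [21]. It shows that, for a given $S$, an edge is dead with probability at most $e^{-n_js/(8n)}$. Let $K$ be the least integer above $16\xi n/n_j$. The probability that some $S$ has $K$ dead edges is at most

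$$e^{s\xi}M^Ke^{-Kn_js/(8n)}\le e^{s\xi-Kn_js/(16n)}<1.\qquad∎$$

All our stages use such owners. Put $g_j=(n_j/n)\omega_j\lambda_j$, and define the *resistance* of the stage as

$$R=\frac M{\lambda_Jg_J}+\sum_{j<J}\frac{17\xi n}{n_{j+1}}\cdot\frac{\lambda_{j+1}}{\lambda_jg_j}. \tag{7}$$

Join stages $r=0,\dots,Q$ end to end, with lengths $M_0\ge\dots\ge M_Q$ and resistances $R_r$. The resulting graph has vertices $0,\dots,N$. Give a level-$j$ edge $e$ of stage $r$ the stiffness $\theta_e=4^{-r}\omega_j\lambda_j$. The stiffnesses in stage $r$ then sum to $4^{-r}M_r$. Let $b_v=\sum_{e\ni v}\theta_e$.

A model $w$ is a matrix with rows $w_1,\dots,w_N\in\mathbb R^D$, where $D=6N^2$. Fix a unit vector $\mathbf e\in\mathbb R^D$, put $u_0=\mathbf e$ and $u_v=w_v/\sqrt{b_v}$, and define

$$f_i(w)=\frac L4\sum_{e=(v,v')\text{ owned by }i}\theta_e\|u_{v'}-u_v\|^2. \tag{8}$$

Every $f_i$ vanishes at the matrix $w^\star$ with rows $\sqrt{b_v}\,\mathbf e$, so $\sigma=0$.

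**Lemma 3.** *Each $f_i$ is convex with $L$-Lipschitz gradient. The average of any $s$ or more of them is $L/(32Z)$-strongly convex, where $Z=\max_rM_rR_r$.*

*Proof.* The Hessian quadratic form of $f_i$ is twice the right side of (8), with $u_0=0$. We use $u_0=0$ throughout this proof. The form is at most $L\sum_vb_v\|u_v\|^2=L\|w\|^2$, which proves the first claim.

For the second claim it suffices, by averaging, to treat $|S|=s$. Let $\mathcal E_r$ be the sum of $g_j\|u_{v'}-u_v\|^2$ over the live edges $(v,v')$ of stage $r$, where $j$ is the level of the edge. The Hessian form of the average over $S$ is at least $\frac L4\sum_r4^{-r}\mathcal E_r$.

We connect the start of a stage to any vertex $v$ in it by live edges. Begin with the edges of the top level. Discard those that start at or after $v$, and keep the live ones that end at or before $v$. Split each remaining edge into edges of the next lower level, and repeat.

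At level $j+1$ we split only dead edges and at most one edge that passes over $v$. Their number is at most $17\xi n/n_{j+1}$. Nothing is split at level $0$. The kept edges thus form a path to $v$ along which $\sum1/g_j$ is at most the resistance (7).

By Cauchy–Schwarz, $\|u_v\|\le\sum_{r'\le r}\sqrt{R_{r'}\mathcal E_{r'}}$ for every $v$ in stage $r$. Since $M_rR_{r'}\le Z$ for $r'\le r$,

$$\|w\|^2\le\sum_r2\cdot4^{-r}M_r\Big(\sum_{r'\le r}\sqrt{R_{r'}\mathcal E_{r'}}\Big)^2\le2Z\sum_r\Big(\sum_{r'\le r}2^{-(r-r')}\sqrt{4^{-r'}\mathcal E_{r'}}\Big)^2\le8Z\sum_r4^{-r}\mathcal E_r .$$

The last step is Young's convolution inequality. The claim follows. ∎

**The stragglers.** The adversary maintains a *front* $\pi$, initially $0$. An edge $(v,v')$ is *crossing* if $v\le\pi<v'$. The current stage has exactly one crossing edge at each level.

When the master chooses $k$, let $j(k)$ be the least $j\ge0$ with $\sum_{j'>j}n_{j'}\le n-k$. The owners of the crossing edges of levels above $j(k)$ straggle, and the $k$ lowest-numbered remaining workers respond. The front then moves to the right end of the crossing edge of level $j(k)$. It advances by at least $1$ and at most $\lambda_{j(k)}$, and does not pass the end of the current stage.

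**Lemma 4.** *For every algorithm started at $0$, there is an orthogonal map $O$ of $\mathbb R^{N\times D}$ with the following property. On the losses $f_i(O^\top\cdot)$, with probability at least $1/2$, every point $x$ queried or output while $\pi\le N-M_Q$ satisfies*
$$\|x-Ow^\star\|^2\ge4^{-Q-1}\frac{M_Q}{M_0}\|w^\star\|^2 .$$

*Proof.* Draw $O$ uniformly. We construct independent standard Gaussian matrices $G_1,G_2,\dots\in\mathbb R^{N\times D}$ along the run. Let $E_t$ be the span of the rows of $G_1,\dots,G_t$, let $\pi_t$ be the front after $t$ iterations, and put

$$K_t=\{w:\ w_v\in E_t+\mathbb R\mathbf e\text{ for }v\le\pi_t,\quad w_v\in E_t\text{ for }v>\pi_t\}.$$

Let $\mathcal F_t$ be generated by the algorithm's random seed, by $G_1,\dots,G_t$, and by the restrictions of $O$ to $K_0,\dots,K_t$. We maintain two properties, which hold at $t=0$:

1. The first $t$ iterations are determined by $\mathcal F_t$.
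2. Given $\mathcal F_t$, the map $O$ is uniform among the orthogonal extensions of its restriction to $K_t$.

The next point $x$ and the next value of $k$ are determined by $\mathcal F_t$. Let $x''$ be the component of $x$ orthogonal to $OK_t$. If $x''\neq0$, then $O^\top x''/\|x''\|$ is conditionally uniform on the unit sphere of $K_t^\perp$. Multiply it by an independent chi variable with $\dim K_t^\perp$ degrees of freedom, and add an independent standard Gaussian element of $K_t$. This defines a standard Gaussian $G_{t+1}$ independent of $\mathcal F_t$. If $x''=0$, draw $G_{t+1}$ independently.

In both cases $O^\top x\in K_t+\mathbb RG_{t+1}\subseteq K_{t+1}$. The space $K_{t+1}$ is determined by $\mathcal F_t$ and $G_{t+1}$, and these reveal nothing about $O$ beyond its restriction to $K_t+\mathbb RG_{t+1}$. Revealing $O$ on $K_{t+1}$ therefore preserves property 2.

The rows of $O^\top x$ with index above $\pi_t$ lie in $E_{t+1}$. Row $v$ of $\nabla f_i$ is a linear combination of $u_v$ and the values at the neighbors of $v$ along edges owned by $i$. If $i$ responds and $v>\pi_{t+1}$, all these neighbors have index above $\pi_t$. Hence $\nabla f_i(O^\top x)\in K_{t+1}$. The response $O\nabla f_i(O^\top x)$ is thus determined by $\mathcal F_{t+1}$, which is property 1.

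At most $N$ points are produced while $\pi\le N-M_Q$. Extend the Gaussian sequence independently to $N$ terms. For each such point $x$, the last $M_Q$ rows of $O^\top x$ lie in $E_N$. Hence

$$\|x-Ow^\star\|^2\ge\operatorname{dist}(\mathbf e,E_N)^2\sum_{v>N-M_Q}b_v\ge\operatorname{dist}(\mathbf e,E_N)^2\,4^{-Q}M_Q .$$

The space $E_N$ is uniformly distributed and has dimension $D/6$. By Markov's inequality, $\operatorname{dist}(\mathbf e,E_N)^2\ge2/3$ with probability at least $1/2$. Finally, $\|w^\star\|^2\le2\sum_r4^{-r}M_r\le\frac83M_0$. Averaging over $O$ gives a fixed $O$ with the stated property. ∎

In Sections V-D to V-F we take $s=\lceil n/2\rceil$, so that $\xi\asymp1$. By Lemma 3, assumption (1) holds whenever $Z\le\kappa/32$.

### D. Lower bound in Theorem 1

For $h\le H$ we define a stage $\mathcal S_h$. We keep $s$ general for later use, assuming only that

$$\delta_hs\ge C'\log^2\kappa\quad\text{and}\quad\xi\lesssim\log\kappa, \tag{9}$$

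where $C'$ is a large constant.

The length of $\mathcal S_h$ is $M^{(h)}=\bar M/8^h$, where $\bar M$ is the largest power of two not exceeding $c_0\kappa/\xi$, and $c_0$ is a small constant. For large $\kappa$ we have $M^{(h)}\ge2^h$. For $j\ge1$ put

$$\lambda_j=2^h16^{j-1},\qquad\omega_j=2^{-j-1},\qquad n_j=\max\Big\{\Big\lfloor\frac{\delta_hn}{2^{j+2}}\Big\rfloor,\ \Big\lceil\frac{16n\ln\kappa}s\Big\rceil\Big\}.$$

Let $J$ be the last index with $\lambda_J\le M^{(h)}$, and let $\omega_0\ge1/2$ be the remaining weight. Lemma 2 applies. Since $J\le\log_2\kappa$, condition (9) gives

$$\sum_{j\ge1}n_j\le\delta_hn/2. \tag{10}$$

For $j\ge1$ we have $n/n_j\lesssim4^h2^j$ and $g_j\gtrsim2^{-h}4^j$. Hence the $j$th summand in (7) is $O(\xi8^h2^{-j})$. This also holds for $j=0$, where $g_0\ge1/2$ and $\lambda_1=2^h$. The first term of (7) is $O(2^h)$. Thus $R\lesssim\xi8^h$ and $M^{(h)}R\lesssim c_0\kappa$.

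We also use the *plain* stage, which has $J=0$ and length $M^{(H)}$. Its resistance equals its length, which is at most $8c_0\sqrt\kappa$. For small $c_0$, all these stages satisfy $MR\le\kappa/32$.

Now fix $k$, and choose a stage as follows.

- If $\delta\ge\delta_H$, use $\mathcal S_h$ for the least $h$ with $\delta_h\le\delta$. Then $\delta_h\ge\delta/4$, so (9) follows from $n-k\ge C\log^2\kappa$. By (10), $j(k)=0$.
- If $\delta<\delta_H$, use the plain stage.

In both cases the length is $M\gtrsim\sqrt\kappa+\kappa\delta^{3/2}$, and the front advances by exactly one per iteration.

Join $Q+1$ copies of the stage, where $Q$ is the largest integer with $4^{-Q-1}>\varepsilon$. Since $\varepsilon\le1/32$, we have $Q\asymp\log(1/\varepsilon)$. By Lemma 4, an algorithm limited to $QM$ iterations fails with probability at least $1/2$. ∎

### E. Lower bound in Theorem 2

Let $\phi=\mathcal T_{\rm ad}/\kappa$. By (2), for every $h\le H$ there is an $\ell\le h$ with $\mu_{k_\ell}\ge2^\ell8^h\phi$. Let $\ell(h)$ be the least such index. It is nondecreasing in $h$, and $\ell(0)=0$.

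Define a stage with levels $h=0,\dots,H$ by

$$\lambda_h=2^{\ell(h)}8^h,\qquad\omega_h=\frac1{H+1},\qquad n_0=n,\qquad n_h=\Big\lfloor\frac{\delta_{\ell(h)}n}H\Big\rfloor\quad(h\ge1).$$

Its length $M$ is the largest power of two not exceeding $c_1\kappa/H^4$, for a small constant $c_1$. For large $\kappa$ we have $\lambda_H\le\kappa^{2/3}\le M$. The assumption on $n$ gives $n_h\ge32\ln\kappa$, so Lemma 2 applies.

We have

$$\lambda_hg_h\gtrsim\frac{4^{-\ell(h)}\lambda_h^2}{H^2}=\frac{64^h}{H^2},\qquad\qquad\frac{n\lambda_{h+1}}{n_{h+1}}\lesssim H\,8^{\ell(h+1)}8^{h+1}\lesssim H\,64^h .$$

Each summand in (7) is therefore $O(H^3)$. The first term is $O(H^2)$, because $64^H>\kappa/64$. So $R\lesssim H^4$, and $MR\le\kappa/32$ for small $c_1$.

We claim that $\mu_k\ge\lambda_{j(k)}\phi$ for every $k$. If $j(k)=0$, this follows from $\mu_k\ge\mu_{k_0}\ge\phi$. If $j(k)=h\ge1$, the minimality of $j(k)$ gives

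$$n-k<\sum_{h'\ge h}n_{h'}\le\delta_{\ell(h)}n .$$

Thus $k\ge k_{\ell(h)}$, and $\mu_k\ge2^{\ell(h)}8^h\phi=\lambda_h\phi$, as claimed.

Under any policy, each unit of progress of the front therefore takes time at least $\phi$. Join $Q+1$ copies of the stage, with $Q$ as in Section V-D. Lemma 4 gives

$$T(\varepsilon)\ge QM\phi\gtrsim\frac{\mathcal T_{\rm ad}}{H^4}\log\frac1\varepsilon.\qquad∎$$

### F. Lower bound in Theorem 3

The assumption on $n$ implies (9) for every $h\le H$. We arrange the stages in phases. For $h=0,\dots,H$, phase $h$ consists of $q$ copies of $\mathcal S_h$. Phase $H+1$ consists of $q$ plain stages, and one more plain stage ends the graph. The lengths are nonincreasing, and $Q=(H+2)q$.

Choose the largest $q$ with $4^{-Q-1}8^{-H}>\varepsilon$. Since $\varepsilon\le1/\kappa$ and $\kappa$ is large, we have $q\ge1$ and $q\gtrsim\log(1/\varepsilon)/\log\kappa$. By Lemma 4, it suffices to show that every run with nondecreasing $k$ needs time $\Omega(q\mathcal T_{\rm fix})$ to complete all the phases.

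Suppose first that, for some $h\le H$, every iteration of phase $h$ uses $k\le k_h$. Take the least such $h$. By (10), this phase lasts $qM^{(h)}$ iterations. Put $h'=\max\{h-1,0\}$. If $h\ge1$, the policy exceeded $k_{h-1}$ in the previous phase, and it cannot decrease $k$. So $k\ge k_{h'}$ throughout phase $h$, and this also holds if $h=0$. The phase takes time at least

$$qM^{(h)}\mu_{k_{h'}}\gtrsim q\,\frac{\kappa}{8^{h'}}\,\mu_{k_{h'}}\ge q\mathcal T_{\rm fix}.$$

If there is no such $h$, then $k>k_H$ throughout phase $H+1$. That phase takes time at least $qM^{(H)}\mu_{k_H}\gtrsim q\mathcal T_{\rm fix}$. ∎

### G. Proof of Theorem 4

Since $\delta\ge2\kappa^{-1/3}>\delta_H$, the least $h$ with $\delta_h\le\delta$ is at most $H$. Take $s=\lfloor\delta_hn/2\rfloor$. Then $\xi\asymp\log(1/\delta)$, and (9) follows from $\delta^2n\ge C\log^2\kappa$.

Join two copies of $\mathcal S_h$. Let $\psi_i$ be the quadratics (8) with $L/6$ in place of $L$. By Lemma 3, for small $c_0$ the average of any $s$ of them is $160c$-strongly convex. Each stage has length $M\asymp\kappa\delta^{3/2}/\log(1/\delta)$.

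Put $\Delta=\|w^\star\|$ and $\chi(t)=1+t+\sqrt{1+t^2}$. Define

$$\varphi(w)=c\Delta^2\chi\Big(\frac{\langle w^\star,w^\star-w\rangle}{\Delta^2}\Big),\qquad f_i(w)=\frac c2\|w\|^2+\max_{0\le\vartheta\le1}\big\{\vartheta\psi_i(w)+(1-\vartheta^2)\varphi(w)\big\}.$$

The function $\varphi$ is convex and satisfies $\varphi\ge c\Delta^2$, $\|\nabla\varphi\|^2\le4c\varphi$ and $\nabla^2\varphi\preceq cI$. A maximum of convex functions is convex, so $f_i$ is $c$-strongly convex.

The maximizer is $\vartheta=\min\{1,\psi_i/(2\varphi)\}$, and

$$\nabla f_i=cw+\vartheta\nabla\psi_i+(1-\vartheta^2)\nabla\varphi .$$

At $w^\star$ we have $\vartheta=0$ and $\nabla\varphi=-cw^\star$. Hence $w^\star$ minimizes every $f_i$.

To check smoothness, note that $\nabla f_i$ is locally Lipschitz. Where $\psi_i<2\varphi$, the Hessian is

$$cI+\vartheta\nabla^2\psi_i+(1-\vartheta^2)\nabla^2\varphi+\frac{(\nabla\psi_i-2\vartheta\nabla\varphi)(\nabla\psi_i-2\vartheta\nabla\varphi)^\top}{2\varphi}.$$

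Since $\|\nabla\psi_i\|^2\le\frac L3\psi_i$, its norm is at most $\frac56L+18c\le L$. Where $\psi_i\ge2\varphi$, we have $\nabla f_i=cw+\nabla\psi_i$. So $\nabla f_i$ is $L$-Lipschitz.

Call $w$ *far* if $\|w-w^\star\|\ge\Delta/4$. Since $\chi(t)\le2+2|t|$, a far point satisfies $2\varphi(w)\le80c\|w-w^\star\|^2$. The average of any $s$ of the values $\psi_i(w)$ is at least $80c\|w-w^\star\|^2$. Therefore fewer than $s$ workers have $\psi_i(w)<2\varphi(w)$.

At a far query, the adversary silences these workers together with the owners of all crossing edges of positive level. By (10), their total number is at most $\delta_hn\le n-k$. Every responder then returns $cw+\nabla\psi_i(w)$, and the front advances by one.

Now rotate the problem as in Lemma 4. At a far point $w=O^\top x$, the returned gradients lie in $K_{t+1}$ before rotation, and the set of responders is determined by $w$ and the front. The induction in that lemma therefore runs until the first query that is not far, and its distance bound applies to that query as well.

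With $Q=1$, this bound says that, with probability at least $1/2$, every point produced after at most $M$ iterations is far. A far output has relative squared error at least $1/16>1/32$. ∎

## VI. Conclusion

We studied the transient phase of fastest-$k$ learning with worst-case stragglers, when every half of the workers has a strongly convex average loss and $k\ge n/2$. With sufficiently many workers, we determined the minimax time up to a constant factor for fixed $k$, and up to polylogarithmic factors for nondecreasing and for arbitrary policies. In this model, a polynomial gain from adaptivity requires the master to decrease $k$ as well as increase it. This complements [1], where $k$ is increased to lower the error floor under iid response times.

Three questions remain open: closing the logarithmic gap in Theorem 2, treating fewer workers than our lower bounds require, and finding the optimal trade-off between the rate and the error floor when $\sigma>0$.
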